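\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wl}{\underline{w}}
\newcommand{\wu}{\overline{w}}

\title{A product law for delay, memory, and messaging\\ in service systems with unknown rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs arrive as a Poisson process of rate $\lambda n$, with $\lambda<1$ fixed, and are dispatched at once to $n$ FIFO servers whose rates are unknown and add up to $n$. Job sizes are i.i.d., with unit mean, finite variance, and no atoms. As in the framework of Gamarnik, Tsitsiklis, and Zubeldia, the dispatcher sees the size of each job, and a message reveals the rate and the queue contents of one server. We impose no symmetry on the policies.

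Let $D^*$ be the smallest mean queueing delay that can be guaranteed for all service rates with $c$ bits of memory and $r$ messages per unit of time, and let $s=1+c-\log_2 n$. For $1\le s\le\delta n$, where $\delta>0$ is a constant, we prove that
\[ 1+D^*\in\Theta\Big(1+\frac{n}{rs}\Big). \]
Hence the conjecture that the delay is at least inversely proportional to a small per-server message rate is true with $\log_2 n+O(1)$ bits, and false as soon as $s\to\infty$. We also show that, for $\log n\ll c\ll n$, the delay diverges if $rc\ll n$ and vanishes if $rc\gg n$. Our policies store tables of service rates in the queues themselves, as patterns of job sizes.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A dispatcher in front of a large pool of unequal servers has to send more work to the faster ones. If it is not told which ones they are, it must find out through messages. If its memory is too small to hold the answer, it must keep asking. Both resources are scarce in large systems, so one would like to know what performance a given amount of each can buy.

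Gamarnik, Tsitsiklis, and Zubeldia \cite{GTZ22} asked this question about stability. They showed that one stored server ID and an arbitrarily small message rate suffice to stabilize a Markovian system, whatever its service rates. Their policy sends all jobs between two messages to the same queue, so rare messages produce long queues. They conjectured that this is unavoidable, in the sense that a message rate of $\alpha$ per server forces a delay of order at least $1/\alpha$.

In this paper, we find the tradeoff between delay, memory, and messages in their model, up to constant factors. It is governed by the product of two quantities: the message rate, and the number of memory bits left over after one server ID has been stored.

\subsection{Previous work}

For identical servers, the resources needed for a vanishing queueing delay were studied in \cite{GTZ18,GTZ20}. Superlogarithmic memory with a linear message rate is enough \cite{GTZ18}, whereas symmetric policies with $O(\log n)$ bits and $O(n)$ messages per unit of time have a delay bounded away from zero \cite{GTZ20}. Anselmi \cite{Ans} obtained a vanishing delay without messages, by sorting jobs according to size and applying Round-Robin within each size class. We use his idea in Appendix~\ref{app:schedule}.

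For heterogeneous servers, maximal stability is achieved by sampling with memory \cite{SP} and by Persistent-Idle \cite{PI}. Join-Idle-Queue has a vanishing delay when there are finitely many large pools of servers \cite{Sto}. These policies exchange on the order of one message per job. Zero-waiting results in heavy traffic are available for a dispatcher that knows all rates and queue lengths \cite{LY}. Much sparser communication is compatible with heavy-traffic optimality \cite{MK,LZ}, but those results do not quantify the effect of a memory constraint. The negative result of \cite{GTZ22} concerns stability, and applies to weakly symmetric policies with $o(\log n)$ bits. We are not aware of earlier matching bounds on the delay in terms of both resources when the rates are unknown.

The closest result in form is due to Alon, Gurel-Gurevich, and Lubetzky \cite{AGL}. They found that a balls-into-bins problem is governed by the product of the memory size and the number of choices. Like theirs, our lower bound treats a small memory as a short list of strategies, and applies a concentration inequality to each one. Keeping data in objects that are in transit is the principle of delay-line memories and of the packet storage scheme in \cite{PZ}, and queues were studied as communication channels in \cite{AV}.

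\subsection{Our contribution}

Suppose that the dispatcher has $c\ge\log_2 n$ bits and may exchange $r$ messages per unit of time. Write $s=1+c-\log_2 n$. We measure the mean queueing delay in the worst case over the service rates. Under the assumptions of Subsections~\ref{sec:model} and~\ref{sec:class}, we prove the following.

\begin{itemize}
\item[a)] For $s\le n$, there is a policy with delay $O\big(1+n/(rs)\big)$.
\item[b)] If $c\in\omega(\log n)$, $c\le n$, and $rc\in\omega(n)$, there are policies whose delay tends to zero. For example, $\log^2 n$ bits and $n/\log n$ messages per unit of time are enough.
\item[c)] If $s$ is at most a small constant times $n$, then one plus the delay of \emph{every} policy is $\Omega\big(n/(rs)\big)$. No symmetry is assumed, and the rates used in the proof lie in $[\lambda/4,2]$.
\end{itemize}

Parts a) and c) settle the conjecture of \cite{GTZ22}, read as a statement about the worst-case delay of arbitrary policies. It holds for the amount of memory used in that paper. With twice as many bits, the optimal delay under sparse messaging is smaller by a factor of order $\log n$.

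The upper bounds have an obstacle to overcome. A message describes a single server, and servers have no memory, so it would seem that one message cannot tell the dispatcher about many servers. However, the dispatcher decides what a queue contains. By sending a server jobs with a chosen pattern of sizes, it can record there the rates of many other servers, and later recover all of them with one query.

\section{Model and main results}

We first specify the system and the class of policies. We then state the two positive results and the lower bound. Throughout, $C$ denotes a constant that depends only on $\lambda$ and on the job size distribution, and whose value may change from line to line.

\subsection{Modeling assumptions}\label{sec:model}

There are $n\ge2$ servers, each with its own infinite FIFO queue. Their rates form an unknown vector in
\[ \Sigma_n=\Big\{\mu\in(0,\infty)^n:\ \sum_{i=1}^n\mu_i=n\Big\}. \]
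Jobs arrive at the times $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda n$, where $\lambda\in(0,1)$ is fixed. Their sizes are i.i.d.\ copies of a positive random variable $W$, independent of the arrivals. We assume that $W$ has mean one, finite variance $\sigma^2$, and no atoms; the exponential distribution is an example. A job of size $w$ needs $w/\mu_i$ units of time at server $i$. The \emph{state} of a queue is the ordered list of the remaining sizes of its jobs.

\subsection{The class of dispatching policies}\label{sec:class}

We use the general class of policies of \cite{GTZ22}, without the symmetry assumption made there. A dispatcher with $c$ bits has at most $2^c$ memory states. It acts only at the following events.
\begin{enumerate}
\item \textbf{Job arrivals.} Based on its memory and on the size of the job, the dispatcher selects a set $S$ of servers, possibly empty. Each of them reports its ID, its rate, and its queue state, at a total cost of $2|S|$ messages. Using all of this information, the dispatcher chooses a destination and updates its memory.
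\item \textbf{Spontaneous messages.} A server may send the same report on its own initiative, at a bounded rate that can depend on $\mu$ and on the queue states. The dispatcher may then query one set of servers, and updates its memory.
\item \textbf{Service completions.} A server may also report when it completes a job, and the dispatcher then updates its memory.
\end{enumerate}
All choices may be randomized. A policy may depend on $n$, $\lambda$, and the law of $W$. The system starts empty, in a memory state that does not depend on $\mu$.

Let $V_j$ be the time that job $j$ waits before its service begins. The \textbf{delay} and the \textbf{message rate} of a policy are
\[ D(\mu)=\limsup_{t\to\infty}\frac{1}{\lambda nt}\,\E\sum_{j:\,T_j\le t}V_j,
\qquad
R(\mu)=\limsup_{t\to\infty}\frac1t\,\E\big[\text{number of messages in }[0,t]\big]. \]
We define $D_n^*(c,r)$ as the infimum of $\sup_{\mu\in\Sigma_n}D(\mu)$ over all policies with $c$ bits that satisfy $R(\mu)\le r$ for every $\mu\in\Sigma_n$. We always assume that $r>0$ and $c\ge\log_2 n$, and we call
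\[ s=1+c-\log_2 n\ \ge 1 \]
the \textbf{spare memory}.

\subsection{A policy with order-optimal delay}

Fix $0<\wl<\wu<\infty$ such that $\P(\wl\le W\le\wu)=1/2$. Given an integer $b\ge1$, divide $[\wl,\wu]$ into $2^b+1$ intervals, each of probability
\[ q_b=\frac{1}{2(2^b+1)}. \]
A job whose size lies in the first interval is called a \emph{blank}. A job whose size lies in one of the others is called a \emph{digit}, and it stands for one of the $2^b$ strings of $b$ bits. The remaining size of a job does not change while it waits, so waiting digits can be read from the queue state. We also fix
\[ \eta=\frac{1}{\lceil 8/(1-\lambda)\rceil},\qquad \bar\rho=\frac{\lambda}{1-4\eta}<1. \]

\subsubsection{Policy description}\label{sec:policy}

Here we take $b=1$. The policy has two parameters: an integer $k$ with $1/\eta\le k\le n$, and a real number $L\ge\ell$, where $\ell=4k/\eta$.

\medskip\noindent\textbf{Groups and tables.}
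The servers are split in advance into $P=\lfloor n/k\rfloor$ groups, with sizes in $[k,2k)$. Choose $o\in\{1,\dots,k\}$ so as to minimize the total rate of the $o$-th members of the groups. The $o$-th member of group $g$ is its \emph{librarian}, and we denote its rate by $\nu_g$. By averaging over $o$,
\begin{equation}\label{eq:nu}
\sum_{g=1}^P\nu_g\le \frac nk\le\eta n.
\end{equation}
The other members are \emph{workers}. They form a set $G_g$, with total rate $M_g$. For $i\in G_g$, let
\[ w_i=\Big\lfloor\frac{|G_g|\,\mu_i}{\eta M_g}\Big\rfloor,\qquad p_i=\frac{w_i}{\sum_{j\in G_g}w_j}. \]
The sum in the denominator lies between $(1-\eta)|G_g|/\eta$ and $|G_g|/\eta$. In particular,
\begin{equation}\label{eq:p}
p_i\le\frac{\mu_i}{(1-\eta)M_g}.
\end{equation}
The \emph{table} of the group lists, for each worker in turn, $w_i$ ones followed by a zero. It has at most $\ell$ bits, and we pad it with zeros to exactly $\ell$ bits.

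\medskip\noindent\textbf{Visits.}
Server $i$ sends spontaneous messages at rate $\lambda\mu_i/L$. Messages from librarians are ignored. A message from a worker of group $g$ ends the current \emph{visit} and starts a visit to $g$. During that visit, each job is sent to worker $i\in G_g$ with probability $p_i$, unless it is diverted to the librarian as described below.

\medskip\noindent\textbf{Reading.}
At the start of a visit, the dispatcher queries the librarian of the group. If the queue ends with $\ell$ digits, none of which has begun service, the dispatcher takes them as the table. Otherwise the visit is a \emph{miss}. In that case, at the first arrival of the visit (if any), the dispatcher queries the workers of the group and computes the table.

\medskip\noindent\textbf{Writing.}
During a miss, the dispatcher makes one \emph{attempt} to store the table. It first diverts blanks to the librarian, and after each of them it stops doing so with probability $1/L$. It then diverts the next job that stands for the first bit of the table, then the next job that stands for the second bit, and so on. The attempt \emph{succeeds} if all $\ell$ bits are written before the visit ends. Otherwise it is abandoned.

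\medskip\noindent\textbf{Initialization.}
Messages that precede the first arrival are ignored. At the first arrival, the dispatcher queries all servers, computes $o$ and the table of group $1$, and starts a visit to that group, which does not count as a miss.

\medskip
Every attempt writes at least one blank before any digit, and at most $\ell$ digits. Therefore $\ell$ consecutive digits at a librarian always spell the correct table. The blanks keep the librarian busy, so that the table behind them can be read many times.

\subsubsection{Main result}

\begin{theorem}\label{thm:upper}
If $1\le s\le n$, then
\[ D_n^*(c,r)\le C\Big(1+\frac{n}{rs}\Big). \]
\end{theorem}

The bound is attained by the policy above, with $k$ of order $s$ and $L$ of order $s+n/r$. When $s$ is below a constant, a version without tables suffices. The proof is given in Appendix~\ref{app:upper}.

\begin{remark}
The policy does not rely on the unlimited precision of real numbers. It stores one bit per job, and a read uses only $O(s)$ bits of the reply. Moreover, each server needs only its own rate to decide when to send a message.
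\end{remark}

\subsection{A policy with vanishing delay}

Once $rs$ reaches order $n$, Theorem~\ref{thm:upper} gives a bounded delay. With superlogarithmic memory, a slightly larger product drives the delay to zero.

\begin{theorem}\label{thm:zero}
For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $\lambda$, and the law of $W$, with the following property. If $C_\epsilon\log_2 n\le c\le n$ and $rc\ge C_\epsilon n$, then $D_n^*(c,r)\le\epsilon$.
\end{theorem}

The policy follows a Round-Robin schedule, adapted to the rates and to the job sizes, whose description has $O(n)$ bits for fixed $\epsilon$. The description is cut into pages, which are kept in the queues of the slowest servers and are read as they are needed. A background routine copies each page to the back of its queue before it can be served. The proof is given in Appendix~\ref{app:zero}.

\subsection{A lower bound for all policies}

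\begin{theorem}\label{thm:lower}
There is a constant $\delta>0$, depending only on $\lambda$ and the law of $W$, such that if $1\le s\le\delta n$, then
\[ 1+D_n^*(c,r)\ge\frac{\delta n}{rs}. \]
\end{theorem}

The proof considers time windows without messages. In such a window, the dispatcher follows one of $2^c$ fixed random plans. A plan that concentrates the work on few servers causes a large delay. If the slow servers are placed at random, plans that spread the work cannot avoid them, except by relying on a small set of servers with little total capacity. It follows that a constant fraction of the windows must contain a message. The details are given in Appendix~\ref{app:lower}.

\begin{remark}
The proof never uses the contents of a message. Thus the bound remains valid if the servers have unlimited storage, communicate with each other for free, and can overwrite the whole memory of the dispatcher with a single message. By Theorem~\ref{thm:upper}, all of these powers together improve $1+D^*_n$ by at most a constant factor.
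\end{remark}

\begin{remark}
Some restriction of the form $s\le\delta n$ is needed. With $Cn$ bits, the dispatcher can store rounded rates of all servers after one round of queries. Weighted random routing then has a bounded delay and needs no further messages.
\end{remark}

\subsection{Delay versus resources tradeoff}

The three theorems have the following immediate consequences.

\begin{corollary}\label{cor}
For $1\le s\le\delta n$, we have $1+D_n^*(c,r)\in\Theta\big(1+n/(rs)\big)$. Moreover, as $n\to\infty$:
\begin{itemize}
\item[(i)] Suppose that the message rate per server, $\alpha=r/n$, tends to zero. If $s$ is bounded, then $D_n^*\in\Theta(1/\alpha)$. If $s\to\infty$, then $D_n^*\in o(1/\alpha)$.
\item[(ii)] Suppose that $c\in\omega(\log n)$ and $c\in o(n)$. If $rc/n\to0$, then $D_n^*\to\infty$. If $rc/n\to\infty$, then $D_n^*\to0$.
\end{itemize}
\end{corollary}

In part (i), values $s>n$ are covered because $D_n^*$ is nonincreasing in $c$. Table~\ref{tab} lists some of the resulting regimes.

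\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Bits of memory $c$ & Message rate $r$ & Optimal delay\\
\hline
$\log_2 n+O(1)$ & $o(n)$ & $\Theta(n/r)$\\
$2\log_2 n$ & $o(n/\log n)$ & $\Theta\big(n/(r\log n)\big)$\\
$2\log_2 n$ & $\Omega(n/\log n)$ & $O(1)$\\
$\omega(\log n)$ and $o(n)$ & $o(n/c)$ & $\Theta\big(n/(rc)\big)$\\
$\omega(\log n)$ and $o(n)$ & $\omega(n/c)$ & $o(1)$\\
\hline
\end{tabular}
\caption{Optimal worst-case delay with unknown service rates.}\label{tab}
\end{table}

\section{Conclusions and future work}

For memory sizes between $\log_2 n$ and a small multiple of $n$, spare memory and messages can be traded for each other in inverse proportion. Their product determines the order of one plus the optimal delay. With superlogarithmic memory, it also locates the transition from a diverging delay to a vanishing one. Several questions remain open.
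\begin{itemize}
\item[(i)] Our policies use job sizes, both to write and to read. Theorem~\ref{thm:lower} also applies to dispatchers that see only rates and queue lengths, but it may not be tight for them.
\item[(ii)] We do not know whether the delay can vanish when $rc\in\Theta(n)$, or when $c\in\Theta(\log n)$ and $r\in o(n)$.
\item[(iii)] We have kept $\lambda$ fixed and have not optimized the constants. It would be interesting to find their behavior as $\lambda\to1$.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We bound the waiting at the workers and at the librarians separately, and then choose $k$ and $L$.

\subsection{Two facts about a single queue}

The \emph{waiting rate} of a set of jobs $\mathcal J$ is $\limsup_{t\to\infty}t^{-1}\E\sum_{j\in\mathcal J,\,T_j\le t}V_j$. It is subadditive in $\mathcal J$, and the waiting rate of the set of all jobs is $\lambda nD(\mu)$.

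The first fact is \emph{monotonicity}. Deleting jobs from the input of a FIFO queue does not increase the waiting time of any remaining job. Postponing arrivals, without changing their order, does not make any service begin earlier. Both statements follow by induction, because a service begins at the later of the job's arrival and the previous job's departure.

The second fact is Kingman's bound \cite{Kin}. Consider a GI/GI/1 FIFO queue with interarrival time $A$, service time $S$, and load $\rho=\E S/\E A<1$. Its stationary mean waiting time is at most $(\operatorname{Var}A+\operatorname{Var}S)/\big(2(\E A-\E S)\big)$. Let $\chi_a=\operatorname{Var}A/(\E A)^2$ and $\chi_s=\operatorname{Var}S/(\E S)^2$. By the renewal-reward theorem, if the queue starts empty, then its waiting rate is at most
\begin{equation}\label{eq:kingman}
\frac{\chi_a+\chi_s}{2(1-\rho)}.
\end{equation}
This remains true if the first arrival is delayed.

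\subsection{Waiting at the workers}

Let $n'=\sum_gM_g$. By \eqref{eq:nu}, we have $(1-\eta)n\le n'\le n$. New visits start at rate $\kappa=\lambda n'/L$, and each goes to group $g$ with probability $\pi_g=M_g/n'$, regardless of the queue states.

\begin{lemma}\label{lem:workers}
The jobs sent to workers have waiting rate at most $Cn(1+L/k)$.
\end{lemma}

\begin{proof}
Draw a worker for every job, including the diverted ones, and consider the system in which no job is diverted. By monotonicity, it suffices to treat that system.

Fix $i\in G_g$ with $p_i>0$. This server receives Poisson arrivals at rate $\gamma=\lambda np_i$ while $g$ is the current group, and none otherwise. The dispatcher leaves $g$ at rate $\kappa(1-\pi_g)$ and returns at rate $\kappa\pi_g$. Since $g$ is the current group at every arrival to $i$, these arrivals form a delayed renewal process, independent of the job sizes.

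An interarrival time consists of a time $\zeta\sim\mathrm{Exp}(\gamma)$ spent at $g$, together with a $\mathrm{Poisson}\big(\kappa(1-\pi_g)\zeta\big)$ number of absences, each distributed as $\mathrm{Exp}(\kappa\pi_g)$. Conditioning on $\zeta$ shows that its mean is $1/(\gamma\pi_g)$ and that its variance is
\[ \frac1{(\gamma\pi_g)^2}+\frac{2(1-\pi_g)}{\gamma\kappa\pi_g^2}. \]
Hence
\begin{equation}\label{eq:ipp}
\chi_a\le1+\frac{2\gamma}{\kappa},
\end{equation}
which is at most $1+4Lp_i$. Also $\chi_s=\sigma^2$, and by \eqref{eq:p} the load is $\gamma\pi_g/\mu_i\le\lambda/(1-\eta)^2\le\bar\rho$. We now add \eqref{eq:kingman} over all workers, and use $\sum_ip_i=P\le n/k$.
\end{proof}

\subsection{Waiting and misses at the librarians}

\begin{lemma}\label{lem:librarians}
For every group $g$, the jobs sent to its librarian have waiting rate at most $CL$, and the long-run expected number of misses per unit of time is at most $C\nu_g/L$.
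\end{lemma}

\begin{proof}
By the \emph{outcome} of an attempt we mean whether it succeeds and how many jobs it diverts. At each stage of an attempt, a job of the required kind arrives at rate $\lambda n/6$, while the visit ends at rate $\kappa\le\lambda n/L$. By the strong Markov property, the outcomes of successive attempts at $g$ are i.i.d., and each is independent of the history up to the start of the attempt. Each stage is completed with probability at least $1/(1+6/L)\ge e^{-6/L}$.

Let $\beta$ be the number of blanks that an attempt would write if the visit never ended. It is geometric on $\{1,2,\dots\}$ with mean $L$. Thus $\P(\beta<L/2)\le1/2$, $\P(\beta>4L)\le1/4$, and $\E\beta^2\le2L^2$. When $\beta\le4L$ there are at most $5L$ stages, because $\ell\le L$. Therefore, with probability at least $q=e^{-30}/4$, an attempt succeeds and diverts at least $L/2$ jobs. It always diverts at most $\beta+\ell$ jobs, and $\E(\beta+\ell)^2\le6L^2$.

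Divide the attempts at $g$ into \emph{epochs}, each of which ends with its first successful attempt. Let $X_e$ be the number of jobs diverted in epoch $e$. The $X_e$ are i.i.d., and an epoch contains at most $1/q$ attempts on average. Using Minkowski's inequality for the second bound, we get
\begin{equation}\label{eq:X}
\E X_1\ge\frac{qL}2,\qquad \big(\E X_1^2\big)^{1/2}\le\sqrt6\,L\sum_{j\ge0}(1-q)^{j/2}\le CL.
\end{equation}

After a success, no miss can occur until the first digit of the new table has begun service. So the librarian holds at most $\ell$ jobs whenever an epoch starts. This has two consequences. First, the total waiting time of the jobs of epoch $e$ is at most
\begin{equation}\label{eq:epochwait}
\frac{\wu\,X_e(X_e+\ell)}{\nu_g}.
\end{equation}
Second, if epoch $e$ starts by time $t$, then $\wl\,(X_1+\dots+X_{e-1}-\ell)\le\nu_gt$. Let $N(t)$ be the number of epochs that start by time $t$. The elementary renewal theorem and \eqref{eq:X} give
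\[ \limsup_{t\to\infty}\frac{\E N(t)}t\le\frac{\nu_g}{\wl\,\E X_1}\le\frac{C\nu_g}L. \]
The event $\{N(t)\ge e\}$ is independent of the outcomes in epoch $e$, so Wald's identity applies. By \eqref{eq:X} and \eqref{eq:epochwait}, the waiting rate is at most $(C\nu_g/L)\cdot(CL^2/\nu_g)\le CL$. Each miss is one attempt, so misses occur at rate at most $C\nu_g/(qL)$.
\end{proof}

\subsection{Choice of the parameters}

Since there are at most $n/k$ librarians, Lemmas~\ref{lem:workers} and~\ref{lem:librarians} give $D(\mu)\le C(1+L/k)$ for every $\mu$.

Spontaneous messages and the queries that they trigger account for at most $3\lambda n/L$ messages per unit of time. Each miss costs at most $4k$ more. By Lemma~\ref{lem:librarians} and \eqref{eq:nu},
\[ R(\mu)\le\frac{3\lambda n}L+4k\sum_g\frac{C\nu_g}L\le\frac{C_0n}L, \]
where $C_0$ depends only on $\lambda$ and the law of $W$.

The memory holds $o$, the current group, a table, and one of $\ell+3$ phases: awaiting the table, writing blanks, writing a given bit, or not writing. Including the initial state, the number of memory states is at most $kP\,2^\ell(\ell+3)+1\le n2^{2\ell}$.

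Now take $k=\lfloor\eta(s-1)/8\rfloor$, and suppose first that $k\ge1/\eta$. Then $2\ell\le s-1$, so $c$ bits are enough. With $L=\max\{\ell,C_0n/r\}$, we obtain $R(\mu)\le r$ and $D(\mu)\le C\big(1+n/(rs)\big)$.

If $k<1/\eta$, then $s\le C$. In this case, let server $i$ send messages at rate $r\mu_i/n$, and send every job to the most recent sender (initially, to server $1$). This uses $n$ memory states and has message rate $r$. Every server has load $\lambda$, and \eqref{eq:ipp} holds with $\gamma=\lambda n$ and $\kappa=r$. By \eqref{eq:kingman}, $D(\mu)\le C(1+n/r)$, which is the required bound because $s\le C$. \qed

\section{Proof of Theorem \ref{thm:zero}}\label{app:zero}

We first show that queues can act as a read-only memory for arbitrary functions of $\mu$. We then construct a schedule with small delay that fits in such a memory. All statements about large $n$ in this appendix are uniform in $\mu$ and in the parameter $k$.

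\subsection{Queues as a read-only memory}

Let $k\ge\log_2 n$ and $1\le P\le n/2$ be integers. In this appendix, the \emph{librarians} are the $P$ slowest servers, with ties broken by index. Each of them has rate at most $2$, and their total rate is at most $P$.

An \emph{assisted policy} is the following idealized object. Each librarian holds a \emph{word} of $k$ bits, which may be any function of $\mu$. The dispatcher has a one-word buffer and a working memory of $c_0$ bits, whose initial content may also depend on $\mu$. At each arrival, it selects a destination that is not a librarian, and at most one librarian to \emph{read}. Both selections are functions of the working memory, the buffer, and the job size. It then updates the working memory, possibly at random. The word that was read is available in the buffer at the next arrival. There is no other communication.

\begin{lemma}\label{lem:rom}
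Fix an integer $b\ge1$ and a constant $\Gamma\ge1$. The following holds for all large $n$. Consider an assisted policy with $Pk\le\Gamma n$ that, for every $\mu$, has delay at most $d$ and makes at most $r_0$ reads per unit of time in long-run expectation. Then there is a policy in the class of Subsection~\ref{sec:class}, with $c_0+7k$ bits, such that for every $\mu$,
\[ D(\mu)\le d+\frac{15\Gamma}{\lambda b},\qquad R(\mu)\le2r_0+\frac{3n}k. \]
\end{lemma}

\begin{proof}
Arrange the librarians in a cycle, and append to each word the ID of the next librarian. The extended word has at most $2k$ bits, so it can be spelled with $\ell=\lceil2k/b\rceil$ digits of $b$ bits. For large $n$, we have $\ell\le3k/b$. A \emph{copy} is a run of $\ell$ consecutive digits in a librarian's queue, none of which has begun service.

\medskip\noindent\textbf{The policy.}
At the first arrival, the dispatcher queries all servers and computes the initial working memory and the ID of one librarian. It simulates the assisted policy on \emph{all} jobs, and sends each job to the prescribed destination unless the job is diverted.

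To read a word, the dispatcher queries the librarian and looks for a copy. If there is none, it queries all servers at the next arrival. It then knows $\mu$, so it can compute the missing word, as well as any word that it wishes to read at that arrival. Hence the simulation is always exact.

At the same time, a maintenance routine goes around the cycle of librarians. The \emph{treatment} of librarian $i$ consists of the following steps, each of which uses one arrival.
\begin{enumerate}
\item Read the word of $i$ as above, and note whether its queue has more than $2\ell$ jobs.
\item Let $k$ arrivals pass. After this, the extended word is known.
\item If the queue had at most $2\ell$ jobs, divert to it $2\ell$ blanks and then the $\ell$ digits of the extended word, waiting each time for a job of the required kind.
\end{enumerate}
Thus each librarian receives blocks of $2\ell$ blanks followed by $\ell$ digits, and every copy is correct. Besides the working memory, the dispatcher stores the buffer, one extended word, two IDs, a step counter, and a few flags. For large $n$, these take at most $7k$ bits.

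\medskip\noindent\textbf{Delay.}
By monotonicity, the jobs that are not diverted wait no longer than under the assisted policy. A librarian never holds more than $5\ell$ jobs, and their sizes are at most $\wu$. The total waiting time of the jobs diverted by time $t$ is therefore at most $5\ell Pt$, plus a term that does not depend on $t$. These jobs add at most $5\ell P/(\lambda n)\le15\Gamma/(\lambda b)$ to the delay.

\medskip\noindent\textbf{Messages.}
Let $\tau=\wl\ell/2$. We claim that if an entire treatment of $i$ takes place within $(t-\tau,t)$, then $i$ holds a copy at time $t$. If the queue had more than $2\ell$ jobs in step 1, then its last $2\ell$ jobs were waiting, and they consisted of $\ell$ blanks followed by a copy. Otherwise, the treatment wrote a new copy behind $2\ell$ new blanks. In both cases, at least $\ell$ blanks must be served after time $t-\tau$ before that copy is reached. Each of them takes at least $\wl/2$ units of time, which proves the claim.

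A treatment has at most $1+k+3\ell\le11k$ steps, so a full round has at most $11\Gamma n$ steps. Hence an interval with at least $22\Gamma n$ steps contains an entire treatment of every librarian. Whatever the past, each arrival completes a step with probability at least $q_b$. So, for $t>\tau$, the number of steps in $(t-\tau,t)$ stochastically dominates a Poisson variable with mean $q_b\lambda n\tau$. Since $\tau\ge(\wl/b)\log_2 n\to\infty$, a Chernoff bound gives, for large $n$,
\[ \P(\text{some librarian has no copy at time }t)\le e^{-n},\qquad t>\tau. \]
Because arrivals are Poisson, queries to all servers occur at long-run rate at most $\lambda ne^{-n}$. Their cost per unit of time is at most $2n^2e^{-n}\le1/\Gamma\le n/k$ for large $n$. The simulated reads cost at most $2r_0$. The maintenance reads cost at most $2n/k$, since each treatment lasts more than $k$ arrivals.
\end{proof}

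\subsection{A schedule with small delay and a short description}\label{app:schedule}

\begin{lemma}\label{lem:schedule}
For every $\epsilon>0$ there is a $\Gamma\ge1$ with the following property. For all large $n$ and every integer $k$ with $3\lceil\log_2 n\rceil\le k\le n$, there is an assisted policy with $Pk\le\Gamma n$ and $c_0\le\Gamma k$ that, for every $\mu$, has delay at most $\epsilon$ and makes at most $\Gamma n/k$ reads per unit of time.
\end{lemma}

\begin{proof}
Let $u$ be a positive integer, to be chosen later in terms of $\epsilon$. The constants $C$ below do not depend on $u$.

\medskip\noindent\textbf{Size classes.}
Choose an integer $B\ge1$ with $\E[W^2;W>B]\le1/u$. Partition $(0,\infty)$ into $(B,\infty)$ and intervals of length $1/u$, and discard those of probability zero. This gives classes $j=1,\dots,J$, with probabilities $f_j$, conditional means $m_j$, and conditional variances $\sigma_j^2$. Class $j$ brings a fraction $a_j=f_jm_j$ of the work, and $\sum_ja_j=1$. For a class of the form $(z,z+1/u]$, we have $\sigma_j^2\le\E[(W-z)^2\mid\text{class }j]\le m_j/u$. For the unbounded class, $f_j\sigma_j^2/m_j\le1/u$. Therefore
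\begin{equation}\label{eq:classes}
\sum_{j=1}^J\frac{f_j\sigma_j^2}{m_j}\le\frac2u.
\end{equation}

\medskip\noindent\textbf{Speed classes.}
Let $H=u/\eta^2$ and $P=HJ\lfloor9n/k\rfloor$. Note that $P\in o(n)$. Set the librarians aside. A remaining server is \emph{fast} if $\mu_i\ge u/\eta$. It then has weight $w_i=\lfloor\mu_i/u\rfloor$, so that $uw_i\ge(1-\eta)\mu_i$. Let $N\le n/u$ be the sum of these weights.

Every other server belongs to the class $h=\lfloor\mu_i/\eta\rfloor<H$. Let $n_h$ be the size of class $h$. We discard class $0$ and all classes with $n_h<\sqrt n$. For the classes that are kept, define
\[ U_h=\eta hn_h,\qquad U_{\mathrm{fast}}=uN,\qquad U=U_{\mathrm{fast}}+\sum_hU_h. \]
Rounding the rates loses a capacity of at most $\eta n$ on the fast servers, and at most $\eta n$ on the others, including class $0$. The librarians and the small classes have total capacity $o(n)$. Hence, for large $n$,
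\begin{equation}\label{eq:U}
(1-3\eta)n\le U\le n.
\end{equation}

\medskip\noindent\textbf{Lanes.}
From each class $h$ that is kept, take disjoint sets of $n_{h,j}=\lfloor a_jn_h\rfloor$ servers, for $j=1,\dots,J$. Lane $(h,j)$ is the list of the servers in the $j$-th set, in increasing order of index. The fast lane, if $N\ge1$, lists the fast servers in increasing order, with server $i$ repeated $w_i$ times. There are at most $HJ$ lanes.

Each job receives an independent label, equal to $h$ with probability $U_h/U$ and to ``fast'' with probability $U_{\mathrm{fast}}/U$. A job with label $h$ and size class $j$ joins lane $(h,j)$, and a job with label ``fast'' joins the fast lane. Each lane sends its jobs to the successive entries of its list, cyclically.

\medskip\noindent\textbf{Delay in the lanes $(h,j)$.}
Such a lane has Poisson input of rate $\lambda nf_jU_h/U$. Each of its servers is thus a GI/GI/1 queue with Erlang interarrival times, with $\chi_a=1/n_{h,j}$ and $\chi_s=\sigma_j^2/m_j^2$. Its load is at most
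\[ \frac{\lambda nf_jU_h}{U\,n_{h,j}}\cdot\frac{m_j}{\eta h}=\frac{\lambda n}U\cdot\frac{a_jn_h}{n_{h,j}}\le\bar\rho \]
for large $n$, by \eqref{eq:U} and because $n_h\ge\sqrt n$. By \eqref{eq:kingman}, the lane has waiting rate at most $C(1+n_hf_j\sigma_j^2/m_j)$. By \eqref{eq:classes}, all of these lanes together have waiting rate at most $C(HJ+n/u)$.

\medskip\noindent\textbf{Delay in the fast lane.}
This lane has Poisson input of rate $\lambda nuN/U$, so one pass through its list has mean duration $\tau_0=U/(\lambda nu)$. Regard the $w_i$ consecutive jobs that server $i$ receives in one pass as a batch, and postpone all of them until the last one arrives. The batches form a GI/GI/1 queue. Its interarrival times are Erlang with mean $\tau_0$, so $\chi_a\le1$. Its service times have mean $w_i/\mu_i\le1/u\le\bar\rho\tau_0$, and $\chi_s\le\sigma^2$. By Kingman's bound, a batch waits at most $C\tau_0$ on average.

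By monotonicity, the true waiting time of a job is at most the sum of three terms: the time needed to assemble its batch, the waiting time of the batch, and the service time of the batch. The first and third terms have mean at most $\tau_0$. Server $i$ receives $w_i/\tau_0$ jobs per unit of time, so its waiting rate is at most $Cw_i$. The fast lane therefore has waiting rate at most $CN\le Cn/u$.

Altogether, the delay is at most $C(1/u+HJ/n)$. This is at most $\epsilon$ if we first choose $u$ large, and then take $n$ large.

\medskip\noindent\textbf{Storage.}
Each list is nondecreasing and has at most $n$ entries. Encode it by writing, for $i=1,\dots,n$, a one for each occurrence of $i$ and then a zero. Cut this string of at most $2n$ bits into pieces of $\lfloor k/3\rfloor$ bits, padding the last piece with zeros, and discard the pieces that contain no one.

A \emph{page} consists of a piece, the value of $i$ at its first bit, and the ID of the librarian that holds the cyclically next page of the same lane. A page has at most $k$ bits. For large $n$, a lane has at most $9n/k$ pages, so each page can be the word of a different librarian. Unused librarians hold the zero word.

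The working memory contains the numbers $n_h$ and $N$, the label of the next job (drawn one arrival in advance), the current page and position of each lane, and the name of the lane, if any, whose next page is in the buffer. This takes at most $CHJk$ bits. When a job uses the last entry of a page, the next page is read.

A lane thus makes at most $9n/k$ reads per pass through its list. In lane $(h,j)$, the mean duration of a pass exceeds the mean service time of a job, because the load is below one. It is therefore at least $m_j\eta/u$. In the fast lane it is $\tau_0\ge1/u$. These bounds do not depend on $n$, $k$, or $\mu$, so the lemma follows by taking $\Gamma$ large enough.
\end{proof}

\subsection{Completion of the proof}

Let $\Gamma$ be given by Lemma~\ref{lem:schedule} for $\epsilon/2$. Choose $b$ so that $15\Gamma/(\lambda b)\le\epsilon/2$, and let $k=\lfloor c/(\Gamma+7)\rfloor$. If $C_\epsilon$ is large, the assumption $C_\epsilon\log_2 n\le c\le n$ ensures that $n$ is large enough for both lemmas, and that $3\lceil\log_2 n\rceil\le k\le n$. Lemma~\ref{lem:rom} then yields a policy with at most $c$ bits and delay at most $\epsilon$. Its message rate is at most $(2\Gamma+3)n/k\le C_\epsilon n/c\le r$, again for large $C_\epsilon$. \qed

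\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Call $x\in\{-1,0,1\}^n$ \emph{balanced} if $x_{2j}=-x_{2j-1}\in\{-1,1\}$ for all $j\le n/2$, and $x_n=0$ when $n$ is odd. We use only rate vectors of the form
\begin{equation}\label{eq:hard}
\mu_i=1+\Big(1-\frac\lambda4\Big)x_i,\qquad x\text{ balanced}.
\end{equation}
They belong to $\Sigma_n$, and their entries are at most $2$. The servers with $x_i=-1$ are called \emph{slow}. Their total rate is at most $\lambda n/8$.

\subsection{Placing the slow servers}

The next lemma is what allows us to obtain $s$, rather than $c$, in the bound. We do not require every memory state to be nearly unbiased. We require only that the bias be confined to a small set of servers.

\begin{lemma}\label{lem:signs}
Let $v_1,\dots,v_K\in\mathbb R_+^n$ satisfy $\|v_m\|_1\le1$ and $\|v_m\|_2^2\le1/a$, where $a>0$. Then there are a balanced $x$ and a set $H\subset\{1,\dots,n\}$ such that $|H|\le256Ke^{-a/256}$ and
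\[ \langle x-\one_H,v_m\rangle\le\frac18,\qquad m=1,\dots,K. \]
\end{lemma}

\begin{proof}
Choose $x$ uniformly among the balanced vectors. For $v\ge0$, the quantity $\langle x,v\rangle$ is a sum of independent random signs with coefficients $v(2j)-v(2j-1)$, whose squares add up to at most $\|v\|_2^2$. By Hoeffding's inequality,
\[ \P\Big(\langle x,v\rangle>\frac18\Big)\le\exp\Big(-\frac1{128\|v\|_2^2}\Big). \]
Let $v_m^{(h)}$ be obtained from $v_m$ by setting its $h$ largest coordinates to zero, with ties broken by index. The remaining coordinates are at most $1/(h+1)$, so
\[ \big\|v_m^{(h)}\big\|_2^2\le\min\Big\{\frac1a,\frac1{h+1}\Big\}\le\frac2{a+h+1}. \]
Let $h_m$ be the least $h\ge0$ for which $\langle x,v_m^{(h)}\rangle\le1/8$. Then
\[ \E h_m=\sum_{h\ge0}\P(h_m>h)\le\sum_{h\ge0}e^{-(a+h+1)/256}\le256e^{-a/256}. \]
Fix an $x$ for which $\sum_mh_m\le256Ke^{-a/256}$. Let $H$ be the union, over $m$, of the positions of the $h_m$ largest coordinates of $v_m$. The vector $x-\one_H$ is at most $x$ everywhere and is nonpositive on $H$. Hence $\langle x-\one_H,v_m\rangle\le\langle x,v_m^{(h_m)}\rangle\le1/8$.
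\end{proof}

\subsection{Concentrated dispatching causes delay}

Fix $B\ge1$ such that $\E\min\{W,B\}\ge3/4$. The \emph{truncated size} of a job of size $w$ is $\min\{w,B\}$. For a time interval $I$, let $Y_i(I)$ be the total truncated size of the jobs sent to server $i$ during $I$. Let $V(I)$ be the total waiting time of the jobs that arrive during $I$.

\begin{lemma}\label{lem:spread}
Suppose that all rates are at most $2$, and let $I$ have length $\tau$. On every sample path,
\begin{align}
\sum_{i=1}^n\big[(Y_i(I)-B-\mu_i\tau)^+\big]^2&\le4B\,V(I),\label{eq:excess}\\
\|Y(I)\|_2^2&\le4B\,V(I)+2(B+2\tau)\|Y(I)\|_1.\label{eq:norm}
\end{align}
\end{lemma}

\begin{proof}
Fix $i$ and write $z=B+\mu_i\tau$. Let $y_p$ be the total truncated size of the first $p$ jobs sent to $i$ during $I$. The $p$-th of these jobs waits at least $(y_{p-1}-\mu_i\tau)^+/\mu_i\ge(y_p-z)^+/2$. Since $y_p-y_{p-1}\le B$, their total waiting time is at least
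\[ \frac1{2B}\sum_p(y_p-y_{p-1})(y_p-z)^+\ge\frac1{2B}\int_0^{Y_i(I)}(y-z)^+\,dy=\frac{[(Y_i(I)-z)^+]^2}{4B}. \]
Adding over $i$ gives \eqref{eq:excess}. Then \eqref{eq:norm} follows from the inequality $y^2\le[(y-z)^+]^2+2zy$, valid for $y,z\ge0$.
\end{proof}

If $D(\mu)<\infty$, then $\E V((0,t])\in O(t)$. So \eqref{eq:excess} gives $\E Y_i((0,t])\le\mu_it+O(\sqrt t)$, and
\begin{equation}\label{eq:capacity}
\limsup_{t\to\infty}\frac{\E Y_i((0,t])}t\le\mu_i,\qquad i=1,\dots,n.
\end{equation}

\subsection{Many windows must contain a message}

Fix a policy with $K\le2^c=n2^{s-1}$ memory states. Suppose that $R(\mu)\le r$ and $D(\mu)\le d<\infty$ for all $\mu$ of the form \eqref{eq:hard}. We must show that $1+d\ge\delta n/(rs)$.

Choose a constant $A$, depending only on $\lambda$, such that $256\cdot2^se^{-As/256}\le\lambda/32$ for all $s\ge1$. Let $A'\ge1$ be another constant, to be chosen later, and set
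\[ a=As,\qquad L=A's(1+d),\qquad \tau=\frac L{\lambda n}. \]
Divide time into windows $I_j=(j\tau,(j+1)\tau]$, for $j\ge0$, and let $X_j=Y(I_j)/L$. The sum $S_j=\|X_j\|_1$ depends only on the arrivals in $I_j$. Since $L\ge1$, it satisfies
\[ \frac34\le\E S_j\le1,\qquad \E S_j^2\le2B^2. \]

\medskip\noindent\textbf{Blind runs.}
For a memory state $m$, the \emph{blind run} from $m$ in window $j$ is defined as follows. Start the dispatcher in state $m$, give it the jobs of $I_j$ and the randomization variables attached to their arrivals, and deliver no messages. If it ever selects a nonempty set of servers to query, the run is void. Otherwise, the run produces a vector of truncated work per server, which we divide by $L$.

Let $Z_j(m)$ be this vector if the run is not void and the vector has squared Euclidean norm at most $1/a$. Let $Z_j(m)=0$ in all other cases. Then $v_m=\E Z_j(m)$ depends on neither $j$ nor $\mu$. Moreover, $\|v_m\|_1\le1$, and $\|v_m\|_2^2\le1/a$ by Jensen's inequality.

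Apply Lemma~\ref{lem:signs} to these vectors. We obtain a balanced $x$ and a set $H$ with $|H|\le\lambda n/32$. Let $y=x-\one_H$. From now on, we run the actual system with the rates \eqref{eq:hard} defined by this $x$.

\medskip\noindent\textbf{The actual routing is biased.}
For each $i$,
\[ y_i=1-2\cdot\one\{x_i=-1\}-\one\{x_i=0\}-\one\{i\in H\}. \]
Since $1\le s\le\delta n$, we have $n\ge16/\lambda$ if $\delta$ is small enough. By \eqref{eq:capacity},
\begin{equation}\label{eq:bias}
\liminf_{N\to\infty}\frac1N\sum_{j<N}\E\langle y,X_j\rangle\ge\frac34-\frac{2(\lambda n/8)+1+2|H|}{\lambda n}\ge\frac38.
\end{equation}

\medskip\noindent\textbf{The bias requires many bad windows.}
Call window $j$ \emph{bad} if a message is exchanged during it, or if $\|X_j\|_2^2>1/a$. Let $p_j$ be the probability of this event, and let $\bar p=\limsup_NN^{-1}\sum_{j<N}p_j$.

Let $M_j$ be the memory state at time $j\tau$. If window $j$ is not bad, then the dispatcher behaves exactly as in the blind run from $M_j$, and $X_j=Z_j(M_j)$. In all cases $\|Z_j(M_j)\|_1\le S_j$, and the entries of $y$ lie in $[-2,1]$. Hence
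\[ \langle y,X_j\rangle\le\langle y,Z_j(M_j)\rangle+3S_j\one\{\text{window $j$ is bad}\}. \]
The arrivals in $I_j$, with their sizes and randomization variables, are independent of $M_j$. Therefore $\E\langle y,Z_j(M_j)\rangle=\E\langle y,v_{M_j}\rangle\le1/8$. By the Cauchy--Schwarz inequality,
\[ \E\langle y,X_j\rangle\le\frac18+3B\sqrt{2p_j}. \]
Averaging over $j$, using the concavity of the square root, and comparing with \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:p0}
\bar p\ge p_*,\qquad\text{where }p_*=\frac1{288B^2}.
\end{equation}

\medskip\noindent\textbf{Counting the bad windows.}
In the long run, a window contains at most $r\tau$ messages on average, and its jobs wait for a total of at most $dL$ on average. Markov's inequality and \eqref{eq:norm} give
\[ \bar p\le r\tau+a\,\frac{4BdL+2(B+2\tau)L}{L^2}\le r\tau+\frac{4AB}{A'}+\frac{4As}{\lambda n}. \]
Choose $A'$ large enough, and $\delta$ small enough, so that each of the last two terms is at most $p_*/4$ whenever $s\le\delta n$. Then \eqref{eq:p0} implies that $r\tau\ge p_*/2$, that is,
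\[ 1+d\ge\frac{\lambda p_*}{2A'}\cdot\frac n{rs}. \]
Decreasing $\delta$ once more, if necessary, completes the proof. \qed

\end{document}
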